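# The Price of Small Panels in Reinforcement Learning from Human Feedback without Reward Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

*Reinforcement Learning from Human Feedback* (RLHF) can dispense with a reward model even in stochastic MDPs, as Zhang and Ying showed. Their method presents every pair of trajectories to a large panel of evaluators, whereas reward inference and *Direct Preference Optimization* (DPO) use one label per pair. This paper determines the cost of giving up the panel. Suppose feedback follows the Bradley–Terry model and each sampled trajectory may appear in at most $M\ge3$ comparisons, chosen adaptively and against arbitrary opponents. For a fixed horizon and policy dimension, we prove that the minimax number of human queries needed to find an $\epsilon$-stationary policy, or to choose between two policies up to error $\epsilon$, is
$$\exp\Theta\Big(\log\tfrac1\epsilon+M^{-1/2}\log^{3/2}\tfrac1\epsilon\Big).$$
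Thus polynomial query complexity without a reward model is possible if and only if $M=\Omega(\log(1/\epsilon))$. The lower bound holds with horizon two and known transitions, and it rules out any extension of DPO to stochastic MDPs that is both polynomial and limited to a constant number of labels per trajectory. The upper bound replaces the panel by chains of comparisons.

## 1 Introduction

The standard RLHF pipeline fits a reward model to pairwise preferences and then optimizes a policy against it (Christiano et al., 2017). Its guarantees require a reward class of low complexity that contains the true reward (Wang et al., 2023). Such a class is hard to specify, which has motivated methods that optimize the policy directly.

**DPO.** DPO expresses reward differences through the optimal regularized policy. It needs one label per pair of trajectories, but its derivation applies to bandits and deterministic MDPs (Rafailov et al., 2023, 2024).

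**Panels.** For stochastic MDPs, Zhang and Ying (2024) proposed *Zeroth-Order Policy Gradient* (ZPG). It shows each pair of trajectories to $M$ evaluators and applies the inverse link function to the vote share. For a $d$-dimensional policy, their guarantee takes $M$ of order $d^4/\epsilon^2$, up to logarithms. Their experiments use between 100 and 1000 evaluators per pair, and they leave the necessity of this much feedback to future work.

A panel is only one way to spend labels. An algorithm could compare a trajectory with different opponents, run tournaments, or select reference trajectories from earlier answers. This leads to our question:

> *Without a reward model, how many times must humans judge the same trajectory for RLHF in stochastic MDPs to be efficient, and what does it cost to judge it fewer times?*

### 1.1 Main Contributions

Call an algorithm *$M$-view* if no sampled trajectory appears in more than $M$ queries. Define
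$$\Phi_M(x)=x^{\sqrt{1+(\log x)/M}}.$$
We prove that the minimax query complexity of $M$-view algorithms is $\Phi_M(1/\epsilon)^{\Theta(1)}$, uniformly over $M\ge3$.

- **A lower bound for all adaptive schemes.** Every $M$-view algorithm needs $\Phi_M(1/\epsilon)^{\Omega(1)}$ queries. This is superpolynomial whenever $M=o(\log(1/\epsilon))$. Repeated judging of the same trajectory, as in ZPG, is therefore unavoidable for efficient learning.
- **A matching algorithm.** *Chained Value Estimation* (CVE) estimates value differences in any MDP with $\Phi_M(1/\epsilon)^{O(1)}$ queries. It has no error floor at any $M\ge3$. For constant $M$, the optimal cost is $\exp\Theta(\log^{3/2}(1/\epsilon))$.

### 1.2 Related Work

**RLHF without Reward Inference.** Chen et al. (2026) reduce the bias of the panel estimator from order $M^{-1/2}$ to order $M^{-1}$. Assmus et al. (2026) use panels on trajectory segments within a first-order method. Zhang and Ying (2025) handle an unknown link by comparing batches of trajectories, with an error term that depends on the batch size.

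**Repeated Comparisons of One Pair.** Chayti et al. (2026) estimate a reward difference without bias by repeating a comparison until the answer changes. Truncating their estimator shows that $O(\epsilon^{-2})$ queries suffice to compare two policies once $M$ is a large enough multiple of $\log(1/\epsilon)$. That end of the trade-off is therefore known.

The closest lower bound is due to Aiyer and Shao (2026). For ranking under heterogeneous preferences, they show that logarithmically many repetitions per context are necessary and sufficient. Their argument matches moments of the win probability attached to a context and yields an error floor. It does not cover comparisons among arbitrary trajectories, where our upper bound shows that no floor exists. To our knowledge, neither the lower bound for general schemes nor the rate below the logarithmic threshold was known.

**Bradley–Terry Models with Random Strengths.** Diel et al. (2020) study a round-robin schedule with a bounded number of games per player. They bound the excess log-likelihood risk of the maximum likelihood estimator of the strength distribution. We study the error in a value difference and optimize over all adaptive schedules.

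**Sources of the Techniques.** Our reference trajectories implement the power–weakness ratio of Ramanujacharyulu (1964). Using three conditionally independent views is standard in latent variable models (Anandkumar et al., 2014). The zero count in the upper bound is a quantitative form of an argument for Nikishin systems (Nikishin, 1980; Fidalgo Prieto and López Lagomasino, 2011). Elliptic coordinates for the kernel $1/(u+v)$, used in the lower bound, appear in the solution of the $O(n)$ matrix model (Eynard and Kristjansen, 1995).

## 2 Preliminaries

**Episodic RL:** We use the model of Zhang and Ying (2024). The MDP has arbitrary state and action spaces and horizon $H\ge2$. A trajectory $\tau$ has an unobserved return $r(\tau)\in[0,H]$, and $V(\pi)=\mathbb E_\pi[r(\tau)]$. Nothing else is assumed about $r$. A *rollout* is a sampled trajectory. Two rollouts are distinct even if their states and actions coincide.

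**Human Feedback:** Put $b=e^H$ and $I=[1,b]$. The *strength* of $\tau$ is $u=e^{r(\tau)}\in I$. A query on rollouts with strengths $u$ and $v$ prefers the first with probability $u/(u+v)$, independently of other queries. This is the Bradley–Terry model.

**Algorithms:** At each step, an algorithm either rolls out a policy or queries two rollouts it has collected. It may be adaptive and randomized. It has finite budgets of queries and rollouts that do not depend on the MDP. Its *query complexity* is its query budget. ZPG with panel size $M$ is an $M$-view algorithm.

**Problems and Notations:** We consider two tasks, each to be solved with probability at least $2/3$ in every MDP.

- *Selection.* Given $\pi_0$ and $\pi_1$, return one whose value is within $\epsilon$ of the better one.
- *Stationarity.* Given policies $\pi_\theta$, $\theta\in\mathbb R^d$, such that $V(\pi_\theta)$ is $L$-smooth for a known $L\ge1$, return $\theta$ with $\|\nabla_\theta V(\pi_\theta)\|_2^2\le\epsilon$.

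We write $\|f\|_A=\sup_A|f|$ and $\mathrm i=\sqrt{-1}$.

## 3 Chained Value Estimation from Human Feedback

CVE estimates $V(\pi_1)-V(\pi_0)$. A *fresh* rollout is drawn from $\pi_0$ or $\pi_1$ according to a fair coin.

**Reference Rollouts:** A level-$0$ *winner* is a fresh rollout. To produce a level-$(i+1)$ winner, compare a fresh rollout with a new level-$i$ winner. Keep the fresh rollout if it wins. Otherwise discard both and repeat. *Losers* are produced in the same way, keeping the fresh rollout when it loses. Each reference rollout is viewed at most twice: once when produced and once when used.

**Tests:** Fix integers $t,m,\ell$. Each of the following tests views its subject $\tau$ once and uses new auxiliary rollouts.

- The *plus test* passes if $\tau$ beats a level-$t$ winner.
- The *minus test* passes if $\tau$ loses to a level-$t$ loser.
- The *chain test* $\mathbf a=(a_1,\dots,a_i)\in\{0,\dots,m\}^i$ sets $\tau_0=\tau$ and draws fresh rollouts $\tau_1,\dots,\tau_i$. It passes if, for every $1\le h\le i$, the rollout $\tau_h$ beats $\tau_{h-1}$ and passes $a_h$ plus tests and $m-a_h$ minus tests.

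Let $\mathcal A$ be the set of chain tests with $1\le i\le\ell$.

> **Algorithm 1: Chained Value Estimation**
>
> **Parameters:** $k=\lceil C_1\log(1/\epsilon)\rceil$, $m=\min\{M-2,k\}$, $\ell=\lceil C_2\sqrt{k/m}\,\rceil$, $\lambda=e^{-C_3k\ell}$, $t=\lceil C_4k\ell\rceil$, $s_*=8/\epsilon$.
>
> 1. For $p\in\{0,1\}$, estimate the following probabilities for a rollout of $\pi_p$, each from $\lceil\lambda^{-5}\rceil$ independent repetitions:
>    - $\hat g_{\mathbf a}$: it passes test $\mathbf a$;
>    - $\hat G_{\mathbf a\mathbf a'}=\hat G_{\mathbf a'\mathbf a}$: it passes two independently run tests $\mathbf a$ and $\mathbf a'$;
>    - $\hat G^\pm_{\mathbf a\mathbf a'}=\hat G^\pm_{\mathbf a'\mathbf a}$: it passes those two tests and a plus (respectively minus) test.
> 2. For each $p$, compute
> $$\hat J_\pm(s)=\hat g^\top(\hat G^\pm+s\hat G+2\lambda\,\mathrm{Id})^{-1}\hat g,\qquad \hat V_p=\int_0^{s_*}\big(\hat J_-(s)-\hat J_+(s)\big)\,ds.$$
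> 3. Return $\hat V_1-\hat V_0$.

The constants $C_1,\dots,C_5$ depend only on $H$. The algorithm returns $0$ if it reaches $e^{C_5k\ell}$ queries or if an inverse does not exist. A subject is viewed at most three times, and a chain member at most $m+2\le M$ times.

**Value Function Inference:** The pass probabilities $R_+$ and $R_-$ of the plus and minus tests have a ratio almost exactly proportional to $u$. Up to a common constant, the value is therefore $\mathbb E[\log R_+-\log R_-]$. Step 2 computes these logarithms through the identity
$$\mathbb E\frac1{R+s}=\max_f\ \mathbb E\big[2f-(R+s)f^2\big],$$
with $f$ ranging over linear combinations of the pass probabilities of chain tests. The right side involves products of at most three pass probabilities.

## 4 Theoretical Analysis: Query Complexity

### 4.1 Matching Upper and Lower Bounds

**Theorem 1.** *There is $C=C(H)$ such that the following holds for all $M\ge3$ and $\epsilon\le1/2$. CVE is an $M$-view algorithm that uses at most $\Phi_M(1/\epsilon)^C$ queries and rollouts. With probability at least $5/6$, its output is within $\epsilon$ of $V(\pi_1)-V(\pi_0)$, so its sign solves selection. Zeroth-order gradient ascent based on CVE solves stationarity with at most $\Phi_M(dL/\epsilon)^C$ queries and rollouts.*

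**Theorem 2.** *There are universal constants $c,\epsilon_0>0$ such that the following holds for all $M\ge1$ and $\epsilon\le\epsilon_0$. Every $M$-view algorithm for selection, or for stationarity with $d=L=1$, has query complexity at least $\Phi_M(1/\epsilon)^c$. This holds even for finite MDPs with horizon two, three actions, known transitions, and per-step rewards in $[0,1]$.*

The proofs are in the appendix. Adding idle steps and unused parameters to the hard instance gives the following.

**Corollary 1.** *Fix $H,d,L$. Uniformly over $M\ge3$ and $\epsilon\le\epsilon_0$, the minimax query complexity $N^*$ of either task satisfies*
$$\log N^*=\Theta\Big(\underbrace{\log(1/\epsilon)}_{\text{Statistical Error}}+\underbrace{M^{-1/2}\log^{3/2}(1/\epsilon)}_{\text{Limited Views}}\Big).$$
*In particular, $N^*$ is polynomial in $1/\epsilon$ if and only if $M=\Omega(\log(1/\epsilon))$.*

**Insights behind the Rate:** In the hard instances, the value difference comes from outcomes of probability $\epsilon^{\Theta(1)}$. With few views, the learner cannot recognize these rare rollouts. Joining $j$ of them by comparisons therefore costs $\epsilon^{-\Theta(j)}$ queries. Connected groups of $j$ such rollouts determine their mean return only up to $e^{-\Theta(j^2M)}$. Setting this equal to $\epsilon$ gives $j\asymp\sqrt{\log(1/\epsilon)/M}$.

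**Remarks on DPO and KL Regularization.** In the hard instances, actions $0$ and $1$ differ in value by $\pm\Delta$ with $\Delta\ge\epsilon^{0.4}$, and the sign is hard to determine. Restrict to these actions, take the uniform reference policy, and fix a KL weight $\beta>0$. The one-parameter softmax class contains the regularized optimum, and all density ratios are at most two. A policy that gives the better action probability at most $1/2$ loses at least $\beta\log\cosh(\Delta/2\beta)$, which exceeds $\epsilon$ for small $\epsilon$. The lower bound thus applies to the DPO objective under policy realizability and full coverage. If each action led to a single trajectory, one view and $O(\Delta^{-2})$ queries would suffice.

**Remarks on the Condition $M\ge3$.** It cannot be dropped. Write $y=\tanh((r-H/2)/2)$. Let $\pi_0$ give $y=0$, and let $\pi_1$ give a mean-zero $y\in\{y_1,-y_2\}$ for small distinct $y_1,y_2>0$. The preference probability is $\frac12+\frac{y-y'}{2(1+y_1y_2)}$ between two rollouts of $\pi_1$, and $\frac12+\frac{y-y'}2$ otherwise. With two views, the likelihood is at most quadratic in each $y$. Replacing $y$ by $-y$ then preserves the law of the answers but reverses the nonzero value difference.

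### 4.2 Technical Challenges and Proof Novelties

**Quadratic Gain from Chains:** Each chain member contributes a polynomial of degree $m$, which suggests that accuracy $e^{-k}$ requires chains of length $k/m$. That would cost $e^{O(k^2/m)}$ queries. However, the comparison operator anticommutes with multiplication by $u$, up to a rank-one term. All degrees in a chain can thus be moved to its last member, so the $i$-th member contributes $im$ new conditions. Length $O(\sqrt{k/m})$ then suffices. We make this quantitative for every return distribution, including nearly atomic ones.

**Matching All Comparison Graphs:** For a panel, a lower bound only has to match $M$ moments. Here it must match a nonlinear statistic for every graph on $j$ vertices, including graphs with cycles. We use a coordinate in which all poles of the preference probability lie on hyperplanes $z\pm w=\text{const}$. Our two distributions differ in the sign of a fast oscillation. Taking residues preserves the parity of its frequency, so every graph statistic differs by at most $e^{-\Omega(kj)}$. The mean return has a logarithmic singularity and differs by at least $e^{-O(k)}$.

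## 5 Conclusion

We determined the trade-off between views per trajectory and total human queries for RLHF without a reward model. Logarithmically many views are necessary and sufficient for polynomial complexity. With any constant number of at least three, the complexity is $\exp\Theta(\log^{3/2}(1/\epsilon))$.

**Limitations and Future Directions.** The bounds match up to a factor in the exponent that depends on $H$, and CVE is not designed to be practical. The parameter $M$ is the maximum number of views. The average can be bounded independently of $\epsilon$ (Chayti et al., 2026), so the practical lesson is to allow occasional long runs of queries on one trajectory. Theorem 2 applies to any algorithm whose scope includes the logistic link. The trade-off for other individual links remains open.

## References

- S. Aiyer and H. Shao. How many repeated pairwise comparisons are needed for ranking under heterogeneity? arXiv:2610.10795, 2026.
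- A. Anandkumar, R. Ge, D. Hsu, S. Kakade, and M. Telgarsky. Tensor decompositions for learning latent variable models. *JMLR*, 2014.
- E. Assmus, Q. Zhang, and L. Ying. SP3O: Reinforcement learning from segment preferences without reward modeling. arXiv:2608.02951, 2026.
- E. M. Chayti, T. El Bakkali, and O. Saadi. Nonsmooth nonconvex optimization from noisy comparisons: Unbiased gap estimation and the price of preference feedback. arXiv:2602.05622, 2026.
- W. Chen, X. Huang, D. Ding, and S. Paternain. Provable zeroth-order safe exploration for reinforcement learning from human feedback. arXiv:2611.07561, 2026.
- P. Christiano et al. Deep reinforcement learning from human preferences. *NeurIPS*, 2017.
- R. Diel, S. Le Corff, and M. Lerasle. Learning the distribution of latent variables in paired comparison models with round-robin scheduling. *Bernoulli*, 2020.
- B. Eynard and C. Kristjansen. Exact solution of the $O(n)$ model on a random lattice. *Nuclear Physics B*, 1995.
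- U. Fidalgo Prieto and G. López Lagomasino. Nikishin systems are perfect. *Constructive Approximation*, 2011.
- E. M. Nikishin. On simultaneous Padé approximants. *Matematicheskii Sbornik*, 1980.
- R. Rafailov et al. Direct preference optimization: Your language model is secretly a reward model. *NeurIPS*, 2023.
- R. Rafailov, J. Hejna, R. Park, and C. Finn. From $r$ to $Q^*$: Your language model is secretly a Q-function. *COLM*, 2024.
- C. Ramanujacharyulu. Analysis of preferential experiments. *Psychometrika*, 1964.
- Y. Wang, Q. Liu, and C. Jin. Is RLHF more difficult than standard RL? *NeurIPS*, 2023.
- E. T. Whittaker and G. N. Watson. *A Course of Modern Analysis*, 4th edition. Cambridge, 1927.
- Q. Zhang and L. Ying. Zeroth-order policy gradient for reinforcement learning from human feedback without reward inference. arXiv:2409.17401, 2024.
- Q. Zhang and L. Ying. Sign-SZPO: Provable preference-based reinforcement learning with an unknown link function. arXiv:2506.03066, 2025.

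## A Proof of Theorem 1

In this appendix, $C$, $c$ and the constants in $O(\cdot)$ depend only on $H$ and may change between occurrences. Let $\mu_p$ be the law of the strength under $\pi_p$, and let $\mu=(\mu_0+\mu_1)/2$. Let $D\subset D'$ be the open disks with center $(1+b)/2$ and radii $b/2$ and $b/2+1/4$. Both contain $I$. Their points have real parts above $1/2$ and $1/4$, respectively.

We use two lemmas, proved in Sections A.1 and A.2.

**Lemma 1 (Reference Rollouts).** *Let $\nu_-$ be the strength law of a level-$t$ loser. Put $\nu_+(dv)=\gamma v\,\nu_-(dv)$, where $\gamma\in[1/b,1]$ normalizes it. The strength law of a level-$t$ winner is within total variation distance $be^{-t/b}$ of $\nu_+$.*

If winners had law exactly $\nu_+$, the plus and minus tests would pass with probabilities
$$R_+(u)=\int\frac{u}{u+v}\,\nu_+(dv),\qquad R_-(u)=\int\frac{v}{u+v}\,\nu_-(dv).$$
These lie in $[1/(1+b),1]$ and satisfy $R_+(u)=\gamma uR_-(u)$. Define
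$$\omega(dv)=vR_-(v)^m\mu(dv),\qquad (K\phi)(z)=\int\frac{\phi(v)}{z+v}\,\omega(dv),\qquad (U\phi)(v)=v\phi(v).$$
The chain test $\mathbf a$ would then pass with probability
$$f_{\mathbf a}=\gamma^{a_1+\dots+a_i}\,KU^{a_1}KU^{a_2}\cdots KU^{a_i}1.\tag{1}$$
For $x\in\mathbb R^{\mathcal A}$, write $f_x=\sum_{\mathbf a}x_{\mathbf a}f_{\mathbf a}$. Note that $m\ell^2=O(k)$ and $|\mathcal A|\le2(m+1)^\ell=e^{O(k)}$.

**Lemma 2 (Approximation by Chains).** *There is $c=c(H)>0$ such that, for a suitable $C_2$ and all large enough $C_3$, every $F$ that is holomorphic near $\bar D$ and real on $I$ satisfies*
$$\min_x\big\{\|F-f_x\|^2_{L^2(\mu)}+\lambda\|x\|_2^2\big\}\le2be^{-ck}\|F\|_D^2.$$

**Cost.** Each attempt to produce a winner or loser succeeds with probability at least $1/(1+b)$. By Wald's identity, a level-$t$ reference rollout costs $e^{O(t)}$ queries in expectation. The algorithm runs $O(|\mathcal A|^2\lambda^{-5})$ experiments, each using at most $2m\ell+1$ reference rollouts. Its expected cost is therefore $e^{O(k\ell)}$. For large $C_5$, it exhausts its budget with probability at most $1/12$.

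Since $k/m\le1+3k/M$, the budget is at most $\Phi_M(1/\epsilon)^C$. Drawing each rollout only when it is first queried uses at most two rollouts per query.

**Accuracy.** Fix $p$. Let $g$, $G$ and $G^\pm$ have entries $\int f_{\mathbf a}\,d\mu_p$, $\int f_{\mathbf a}f_{\mathbf a'}\,d\mu_p$ and $\int R_\pm f_{\mathbf a}f_{\mathbf a'}\,d\mu_p$. By Lemma 1, each estimate has bias at most $(2m\ell+1)be^{-t/b}$, which is at most $\lambda^2/2$ for large $C_4$. For large $C_3$, Hoeffding's inequality shows that all estimates, for both policies, are within $\lambda^2$ of their targets with probability at least $11/12$. Assume this event.

Fix $s\in[0,s_*]$ and a sign, and let $F=1/(R_\pm+s)$. The real part of $R_\pm$ is at least $c$ on $\bar D$, so $\|F\|_D\le C$. For every $x$,
$$2g^\top x-x^\top(G^\pm+sG)x=\int F\,d\mu_p-\int(R_\pm+s)(F-f_x)^2\,d\mu_p.$$
Substituting the estimates changes the left side by at most
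$$(2+s_*)|\mathcal A|\lambda^2(1+\|x\|_2^2)\le\lambda(1+\|x\|_2^2),$$
again for large $C_3$. The matrix in Step 2 is therefore positive definite, and $\hat J_\pm(s)$ is the maximum over $x$ of the estimated left side minus $2\lambda\|x\|_2^2$. Using $\mu_p\le2\mu$ and Lemma 2,
$$\Big|\hat J_\pm(s)-\int F\,d\mu_p\Big|\le\lambda+C(1+s_*)e^{-ck}\le\frac{\epsilon}{8s_*}$$
for large $C_1$. Finally,
$$\int_0^{s_*}\Big(\frac1{R_-+s}-\frac1{R_++s}\Big)ds=\log\gamma+\log u-\log\frac{R_++s_*}{R_-+s_*},$$
and the last term has absolute value at most $\epsilon/8$. Hence $|\hat V_p-V(\pi_p)-\log\gamma|\le\epsilon/2$ for both $p$. This proves the claim about CVE.

**Stationarity.** Put $h=\sqrt{\epsilon/d}/(8L)$. For each coordinate $i$, estimate $V(\pi_{\theta+he_i})-V(\pi_\theta)$ to accuracy $Lh^2/2=\epsilon/(128dL)$ and divide by $h$. By smoothness, the resulting vector $\mathbf v$ is within $\sqrt\epsilon/8$ of the gradient.

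If $\|\mathbf v\|_2\le\sqrt\epsilon/2$, return $\theta$. Otherwise move to $\theta+\mathbf v/L$, which raises the value by at least $\|\mathbf v\|_2^2/(4L)\ge\epsilon/(16L)$. There are at most $16HL/\epsilon$ such moves, and we stop after that many. Taking medians of $O(\log(dL/\epsilon))$ runs of CVE makes all estimates accurate with probability at least $2/3$. The total cost is $\Phi_M(dL/\epsilon)^{O(1)}$. ∎

### A.1 Proof of Lemma 1

The unnormalized $\mu$-density of a level-$i$ winner satisfies
$$\varphi_0=1,\qquad\varphi_{i+1}(u)=\int\frac u{u+v}\varphi_i(v)\,\mu(dv).$$
Let $\tilde\varphi_i(u)$ be $u$ times the corresponding density for losers. It satisfies the same recursion with $\tilde\varphi_0(u)=u$.

Put $h_i=\tilde\varphi_i/\varphi_i$. Then $h_{i+1}(u)$ is the average of $h_i$ under the probability measure proportional to $\varphi_i(v)\mu(dv)/(u+v)$. For every $u$, this measure dominates $1/b$ times the normalization of $\varphi_i\mu$. The oscillation of $h_i$ thus contracts by $1-1/b$ at each step. Since $1\le h_0\le b$, we have $h_t\ge1$ with oscillation at most $be^{-t/b}$. The density ratio of the two laws is proportional to $h_t$, and the claim follows. ∎

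### A.2 Proof of Lemma 2

For a finite real measure $\xi$ on $I$, let $\hat\xi(z)=\int\xi(dv)/(z+v)$. If $\hat\xi\not\equiv0$, its *zero polynomial* is the real monic polynomial whose roots are the zeros of $\hat\xi$ in $D$, with multiplicity.

**Lemma 3.** *Let $\hat\xi\not\equiv0$ have zero polynomial $Z$.*

1. *If $\|\hat\xi\|_{D'}\le e^A\|\hat\xi\|_I$ with $A\ge1$, then $\deg Z\le CA$ and $|\hat\xi|\ge e^{-CA}\|\hat\xi\|_I\,|Z|$ on $I$.*
2. *Every polynomial $q$ with $\deg q<\deg Z$ satisfies $\int q(v)Z(-v)^{-1}\xi(dv)=0$.*
3. *Let $Q$ be real and monic of degree $n$, with roots in $D$. If $Q\xi$ has constant sign, then $\int|Q|\,d|\xi|+\|\hat\xi\|_{D'}\le e^{C(n+1)}\|\hat\xi\|_I$.*

**Proof.** (1) Let $n=\deg Z$. A Blaschke factor of $D'$ with its zero in $D$ has modulus at most $e^{-c}$ on $I$. Dividing by these factors gives $\|\hat\xi\|_I\le e^{-cn}\|\hat\xi\|_{D'}$, so $n\le CA$.

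By the maximum principle on $D'$, the function $\hat\xi/Z$ is bounded by $B=4^ne^A\|\hat\xi\|_I$. It has no zeros in $D$, and its modulus is at least $b^{-n}\|\hat\xi\|_I$ at some point of $I$. Apply Harnack's inequality to the nonnegative harmonic function $\log(B/|\hat\xi/Z|)$ on $D$.

(2) By partial fractions, the integral is a combination of values and derivatives of $\hat\xi$ that vanish at the roots of $Z$.

(3) We have
$$Q(-z)\hat\xi(z)=q(z)+\int\frac{Q(v)}{z+v}\,\xi(dv)$$
for a polynomial $q$ of degree less than $n$. Take the $n$-th divided difference at equally spaced points $z_0,\dots,z_n$ spanning $I$. Its coefficients have total absolute value at most $(2e/(b-1))^n$. On the right it yields $\pm\int Q(v)\prod_i(z_i+v)^{-1}\xi(dv)$, whose integrand has constant sign. This bounds $\int|Q|\,d|\xi|$ as claimed.

The identity then bounds $q$ on $I$, and Lagrange interpolation at the same points bounds it on $D'$. Each step loses a factor $e^{C(n+1)}$. Finally, $|Q(-z)|\ge(3/4)^n$ on $D'$. ∎

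The main step toward Lemma 2 is the following.

**Claim.** *Let $\psi$ be real with $\|\psi\|_{L^2(\mu)}\le1$. Put $\phi_0=\widehat{\psi\mu}$ and $\delta=\max_{\mathbf a}|\int f_{\mathbf a}\psi\,d\mu|$. If $\|\phi_0\|_I\ge e^{-k}$, then $\delta\ge e^{-Ck\ell}$.*

Let $\phi_i=K^i\phi_0$. Denote its zero polynomial by $Z_i$ and put $n_i=\deg Z_i$. Since $\|\phi_0\|_{D'}\le1$, Lemma 3(1) gives $n_0\le C_0k$ for some $C_0=C_0(H)$. Fix $C_2$ with $C_2^2>2C_0$, so that $m\ell^2/2>n_0$.

**Step 1: Small moments.** We show that
$$\Big|\int v^a\phi_i(v)\,\omega(dv)\Big|\le e^{Ck}\delta\qquad\text{for }0\le i<\ell,\quad0\le a\le(i+1)m.\tag{2}$$
Call a word $W=U^{a_1}KU^{a_2}\cdots KU^{a_i}$ *feasible* if its partial sums $A_h=a_1+\dots+a_h$ satisfy $A_h\le hm$ for all $h$. For $i\le\ell$, let $E_i$ be the maximum of $|\int\phi_0\,W1\,d\omega|$ over feasible words with at most $i$ exponents, and let $E_0=0$. If all exponents are at most $m$, then (1) bounds this integral by $b^{m\ell}\delta$.

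Given a feasible word, set $A_h^*=\min\{hm,A_i\}$. Choose the largest $h$ with $A_h<A_h^*$. Then $a_{h+1}\ge1$, so one factor $U$ can be moved from position $h+1$ to position $h$, and the word stays feasible. After at most $m\ell^2$ moves, all exponents are at most $m$.

The identity $(UK+KU)\phi=\int\phi\,d\omega$ shows that each move has the form
$$W'KUW''1=-W'UKW''1+\Big(\int W''1\,d\omega\Big)W'1,$$
where $W'$ is feasible and has fewer exponents. Since $K$ does not increase the supremum norm on $I$, the scalar is at most $b^{m\ell+1}$. Therefore
$$E_i\le b^{m\ell}\delta+m\ell^2b^{m\ell+1}E_{i-1},$$
and $E_\ell\le e^{O(m\ell^2)}\delta\le e^{Ck}\delta$. The word $K^iU^a$ is feasible for $a\le(i+1)m$, and $K$ is symmetric on $L^2(\omega)$. This gives (2).

**Step 2: The measure is not too degenerate.** Let $Q$ be real and monic, with degree at most $n_0$ and roots in $D$. For $u\in I$,
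$$\phi_0(u)=\frac{Z_0(u)}{Q(-u)}\int\frac{Q(v)\psi(v)}{Z_0(-v)(u+v)}\,\mu(dv).$$
Indeed, the polynomial $Z_0(-v)-Z_0(u)Q(v)/Q(-u)$ vanishes at $v=-u$, and Lemma 3(2) applies to its quotient by $u+v$.

All denominators have modulus at least one. The Cauchy–Schwarz inequality thus gives $e^{-k}\le b^{n_0}\|Q\|_{L^2(\mu)}$. Since $\omega\ge(1+b)^{-k}\mu$,
$$\int Q^2\,d\omega\ge e^{-Ck}.\tag{3}$$

**Step 3: Counting zeros.** Choose $A\ge1$ so that the factor in Lemma 3(3) is at most $e^{Ak}$ whenever $n\le C_0k$. We show by induction, for a suitable $B=B(H)\ge1$, that either the claim holds or, for all $i\le\ell$,
$$\|\phi_i\|_I\ge e^{-Bk(i+1)},\qquad\|\phi_i\|_{D'}\le e^{Ak}\|\phi_i\|_I,\qquad n_i\le n_0-\tfrac12mi(i+1).\tag{4}$$
This holds for $i=0$. Assume it for some $i<\ell$. The function $Z_i\phi_i$ has constant sign on $I$. By Lemma 3(1) and (3),
$$X_i:=\int|Z_i\phi_i|\,d\omega\ge e^{-Ck}\|\phi_i\|_I,$$
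where $C$ does not depend on $i$ or $B$. Apply Lemma 3(3) with $\xi=\phi_i\omega$ and $Q=Z_i$. With $B=A+C$, it gives the first two bounds in (4) for $i+1$. Lemma 3(1) then gives $n_{i+1}\le Ck$.

If $n_{i+1}\le n_i-(i+1)m$, the third bound also holds. Otherwise, divide:
$$Z_i(v)=T(v)Z_{i+1}(-v)+q(v),\qquad\deg q<n_{i+1},\quad\deg T\le(i+1)m.$$
Cauchy's estimate for $Z_i(v)/Z_{i+1}(-v)$ on $|v|=2b+1$ bounds the coefficients of $T$ by $(4b)^{n_0}$. On $I$, the polynomial $Z_{i+1}(-v)$ has constant sign and modulus at most $(3b)^{n_{i+1}}$. Lemma 3(2) and (2) now yield
$$(3b)^{-n_{i+1}}X_i\le\Big|\int\frac{Z_i(v)\phi_i(v)}{Z_{i+1}(-v)}\,\omega(dv)\Big|=\Big|\int T\phi_i\,d\omega\Big|\le e^{Ck}\delta.$$
Hence $\delta\ge e^{-Ck\ell}$, as claimed. This alternative must occur for some $i<\ell$, because (4) at $i=\ell$ would give $n_\ell<0$. The claim is proved.

**Step 4: Conclusion.** Normalize $\|F\|_D=1$. Let $x$ attain the minimum $\mathcal E$ in Lemma 2, and put $\psi=F-f_x$. The optimality conditions give
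$$\int f_{\mathbf a}\psi\,d\mu=\lambda x_{\mathbf a},\qquad\mathcal E=\int F\psi\,d\mu.$$
Since $\mathcal E\le1$, we have $\|\psi\|_{L^2(\mu)}\le1$ and $\delta\le\sqrt\lambda$. For large $C_3$, the claim forces $\|\phi_0\|_I<e^{-k}$.

On the domain $\{z:\operatorname{dist}(z,-I)>1/4\}$, the function $\phi_0$ is holomorphic and bounded by $4$. By the two-constants theorem, $|\phi_0|\le4e^{-ck}$ on the circle $-\partial D$. Here $c>0$ is the minimum on that circle of the harmonic measure of $I$ in the domain slit along $I$. Cauchy's formula gives
$$\mathcal E=-\frac1{2\pi\mathrm i}\oint_{\partial D}F(z)\phi_0(-z)\,dz\le2be^{-ck}.\qquad∎$$

## B Proof of Theorem 2

In this appendix, $C$ and $c$ are universal. Let $\Lambda=\mathbb Z+\mathrm i\mathbb Z$, and let $\langle z\rangle$ be the distance from $z$ to $\Lambda$. Let $\vartheta_1,\vartheta_3,\vartheta_4$ be the Jacobi theta functions with nome $e^{-\pi}$. Define
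$$u(z)=\frac{\vartheta_3(\pi z)}{\vartheta_4(\pi z)},\qquad S(z,w)=\frac{u(z)}{u(z)+u(w)},\qquad P(z)=\frac{\vartheta_1(2\pi z)^{2M}}{\int_0^1\vartheta_1(2\pi y)^{2M}dy}.$$
The following facts come from the series, zeros and quasi-periods of these functions (Whittaker and Watson, 1927, Chapter XXI).

**(T1)** The function $u$ is even, with $u(z+1/2)=1/u(z)$ and $u(z+\mathrm i)=-u(z)$. Its zeros are $(1+\mathrm i)/2+\Lambda$ and its poles are $\mathrm i/2+\Lambda$, all simple. On $\mathbb R$ it is positive, with $|\log u|<0.2$ and $\log u(0)>0.1$.

**(T2)** The function $P$ is entire, even, $1/2$-periodic and nonnegative on $\mathbb R$. Since $|\vartheta_1(\pi z)|e^{-\pi(\operatorname{Im}z)^2}$ is $\Lambda$-periodic and vanishes on $\Lambda$,
$$|P(z)|\le(C\langle2z\rangle)^{2M}e^{8\pi M(\operatorname{Im}z)^2}.$$
Moreover, $(-1)^MP(\mathrm iy)$ is nonnegative for real $y$ and at least $c^M$ for $y\in[0.6,0.7]$.

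**(T3)** Multiplying the series gives
$$\vartheta_3(x)\vartheta_4(y)+\vartheta_4(x)\vartheta_3(y)=2\tilde\vartheta_4(x+y)\tilde\vartheta_4(x-y),$$
where $\tilde\vartheta_4$ has nome $e^{-2\pi}$. The zeros of $\tilde\vartheta_4(\pi z)$ are simple and lie at $\mathrm i+\mathbb Z+2\mathrm i\mathbb Z$. Thus $S$ is holomorphic unless $z+w$ or $z-w$ lies in that set. By periodicity and compactness,
$$|S(z,w)|\le\frac{C}{\langle z+w\rangle\langle z-w\rangle}.$$

A rollout with *coordinate* $z\in[0,1]$ will have return $1/2+\log u(z)$. Then $S$ is the preference probability, and $1/e\le S\le1$ on real arguments. For odd $k$, define probability measures on $[0,1]$ by
$$\rho_\pm(dz)=P(z)\big(1\pm\cos2\pi kz\big)\,dz.$$
Since $\int_0^1P\log u\,dz=0$, their mean returns are $1/2\pm\Delta_0$, where $\Delta_0=\int_0^1P(z)\log u(z)\cos(2\pi kz)\,dz$.

The next two lemmas hold for a universal $C_*\ge6$. They are proved in Sections B.1 and B.2.

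**Lemma 4 (Separated Values).** *If $k\ge C_*M$ is odd, then $|\Delta_0|\ge e^{-2\pi k}$.*

**Lemma 5 (Indistinguishable Clusters).** *Let $1\le n\le j$, and let $k\ge C_*j^2M$ be odd. Let $G(z_1,\dots,z_n)$ be a product of factors $S(z_a,z_{a'})$ with $a\ne a'$, and factors $S(z_a,w)$ or $S(w,z_a)$ with $w\in\{0,1/2\}$. If each variable occurs in at most $M$ factors, then*
$$\Big|\int G\,d\rho_+^{\otimes n}-\int G\,d\rho_-^{\otimes n}\Big|\le e^{-4kj}.$$

Let $k$ be the largest odd integer not exceeding $\log(1/\epsilon)/20$. Put $j=\lfloor\sqrt{k/(C_*M)}\rfloor$, and first suppose that $j\ge1$.

**Two Hypotheses.** Each action draws a hidden coordinate independently at every rollout.

- Action $0$ draws it uniformly from $\{0,1/2\}$.
- Action $1$ does the same, except that with probability $e^{-k}$ the rollout is *rare* and its coordinate has law $\rho_\pm$.
- Action $2$ draws it from $\{0,1/2\}$ with the bias that gives mean return $1/2+\Delta$, where $\Delta=e^{-k}|\Delta_0|$.

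After relabeling the hypotheses if needed, the three values are $1/2$, $1/2\pm\Delta$ and $1/2+\Delta$. By Lemma 4, $\Delta\ge e^{-8k}\ge\epsilon^{0.4}$.

**Adaptive Queries.** Fix the internal randomness of an $M$-view algorithm with $N$ queries. Given the coordinates, the probability of a feasible transcript is the product of $S(z_{\rm winner},z_{\rm loser})$ over its queries. The queries form a multigraph of degree at most $M$. A *cluster* is a connected component of the subgraph induced by the rare rollouts.

Condition on the transcript and fix a set of $j+1$ rollouts. At most $M(j+1)$ factors involve them, and each lies in $[1/e,1]$. By Bayes' rule, they are all rare with conditional probability at most $e^{(M-k)(j+1)}$.

There are at most $2NM^{2j}$ connected sets of this size, since each is traced by a walk of length $2j$ from a queried rollout. As $k\ge6M$, a cluster with more than $j$ members has probability at most $2Ne^{-kj/2}$ under either hypothesis.

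After the run, reveal which rollouts are rare and the coordinates of all the others. The probability of this enlarged observation is a factor common to both hypotheses times one integral $\int G\,d\rho_\pm^{\otimes n}$ for each cluster. At most $2N$ of these integrals differ from one.

If all clusters have at most $j$ members, each integral is at least $e^{-jM}$. By Lemma 5, the likelihood ratio is then at least $1-2Ne^{-3kj}$. Averaging over the internal randomness, the total variation distance between the hypotheses satisfies
$$\mathrm{TV}\le4Ne^{-kj/2}.\tag{5}$$

**The MDP.** From a single initial state, each action leads to a uniformly random state in its own block of $n_s$ states. That state pays a fixed reward at the second step. Draw these rewards independently from the return law of the action.

The rollout budget is finite, so as $n_s\to\infty$ the probability of visiting any second-step state twice tends to zero. Until that happens, the experiment is the one above, with state labels serving only as extra randomness. The action values also converge in probability to $1/2$, $1/2\pm\Delta$ and $1/2+\Delta$.

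For selection, let $\pi_0$ and $\pi_1$ play actions $0$ and $1$. Since $\Delta>\epsilon$, a correct answer reveals the hypothesis.

For stationarity, let $\pi_\theta$ play actions $1$ and $2$ with probabilities $\frac13+\frac16\cos\theta$ and $\frac13+\frac16\sin\theta$. The value is $1$-smooth. Its limiting derivatives are $V_\pm'=\Delta(\cos\theta\mp\sin\theta)/6$, so
$$(V_+')^2+(V_-')^2=\Delta^2/18>2\epsilon$$
for small $\epsilon$. Again a correct answer reveals the hypothesis.

Success with probability $2/3$ in every MDP therefore forces $\mathrm{TV}\ge1/3$. By (5), $N\ge e^{kj/2}/12\ge\Phi_M(1/\epsilon)^c$ for small $\epsilon$.

If $j=0$, then $\log(1/\epsilon)/M\le C$. Use the deterministic returns $1/2$, $1/2\pm\Delta$ and $1/2+\Delta$ with $\Delta=\epsilon^{0.4}$. Each query contributes $O(\Delta^2)$ to the KL divergence. Pinsker's inequality gives $N=\Omega(\epsilon^{-0.8})$, which is again at least $\Phi_M(1/\epsilon)^c$. ∎

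### B.1 Proof of Lemma 4

Let $Q(z)=-\frac12\int_z^{z+1/2}P(w)e^{2\pi\mathrm ikw}dw$. Since $k$ is odd, $Q'(z)=P(z)e^{2\pi\mathrm ikz}$ and $Q(z+1/2)=-Q(z)$. Evenness and integration by parts give
$$\Delta_0=-\int_0^1Q(z)\frac{u'(z)}{u(z)}\,dz.$$
Move the contour to $\operatorname{Im}z=1$. There $u'/u$ is bounded and $|Q|\le C^Me^{-2\pi k}$. Modulo $1$, we cross one zero and one pole of $u$. Their residues sum to
$$Q\big((1+\mathrm i)/2\big)-Q(\mathrm i/2)=-2Q(\mathrm i/2).$$
Furthermore,
$$Q(\mathrm i/2)=Q(\mathrm i)-\mathrm i\int_{1/2}^1P(\mathrm iy)e^{-2\pi ky}dy.$$
By (T2), the integrand has constant sign. Keeping only $y\in[0.6,0.7]$ gives
$$|\Delta_0|\ge c^Me^{-1.4\pi k}-C^Me^{-2\pi k},$$
which is at least $e^{-2\pi k}$ when $C_*$ is large. ∎

### B.2 Proof of Lemma 5

For $z\in\mathbb C^n$, define
$$\varrho_a(z)=\min\big\{\langle2z_a\rangle,\ \langle z_a\pm z_{a'}\rangle:a'\ne a\big\},\qquad\Omega_n=\{z:\varrho_a(z)>0\text{ for all }a\}.$$
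Put $\alpha=1/(8j^2)$, $p=2jM$ and $B=3(2/\alpha)^pe^{k/j}$. We first bound oscillatory integrals for a class of functions that is closed under taking residues.

**Lemma 6.** *Let $1\le n\le j$ and $0\le h\le j$ be integers. Let $F$ be holomorphic on $\Omega_n$ and $1$-periodic in each variable. Suppose that*
$$|F(z)|\le A\prod_a\Big(\frac{\langle2z_a\rangle}{\varrho_a(z)}\Big)^{p_a}\qquad\text{whenever }\max_a|\operatorname{Im}z_a|\le h+n,\tag{6}$$
*where $p_a\ge0$ and $\sum_ap_a\le p$. Let $\kappa\in\mathbb Z^n$ have odd coordinate sum and $\|\kappa\|_1\le j$. Let $y\in\mathbb R^n$ be such that $|y_1|,\dots,|y_n|$ are distinct elements of $\{\alpha,2\alpha,\dots,j\alpha\}$. Then*
$$\Big|\int_{[0,1]^n+\mathrm iy}F(z)e^{2\pi\mathrm ik\,\kappa\cdot z}\,dz\Big|\le AB^ne^{-2\pi kh}.$$

**Proof.** We use induction on $n$. Some coordinate of $\kappa$ is nonzero. After reordering, and replacing $z_1$ by $-z_1$ if needed, assume $\kappa_1\ge1$. Hold the other variables fixed and move the line of $z_1$ up to height $h+1/4$.

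*The shifted integral.* On the new contour, every $\varrho_a$ is at least $\alpha$. Also $\kappa\cdot\operatorname{Im}z\ge h+1/4-j^2\alpha\ge h$. This integral is therefore at most $A\alpha^{-p}e^{-2\pi kh}$.

*The singularities crossed.* Near a point with $2z_1\in\Lambda$, we have $\varrho_1=\langle2z_1\rangle$, while the other $\varrho_a$ are bounded away from zero. By (6), $F$ is bounded there, so the singularity is removable. This settles the case $n=1$.

The remaining singularities are at $z_1=\pm z_a+\mathrm il$ modulo $1$, with $a\ge2$ and integers $0\le l\le h$. They have distinct imaginary parts, and there are at most $2j^2$ of them. Which ones are crossed depends only on $y$ and $h$.

*One residue.* Consider $z_1=z_2+\mathrm il$. The others are treated identically. For $z'=(z_2,\dots,z_n)\in\Omega_{n-1}$, let $\varrho_a'$ be defined from $z'$ alone, and put
$$\tilde F(z')=\oint_{|\zeta|=\alpha\varrho_2'}F(z_2+\mathrm il+\zeta,\,z')\,e^{2\pi\mathrm ik\kappa_1\zeta}\,d\zeta.$$
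For $0<|\zeta|\le\alpha\varrho_2'$, the triangle inequality gives
$$\varrho_1=\varrho_2=|\zeta|,\qquad\langle2z_1\rangle\le2\langle2z_2\rangle,\qquad\varrho_a\ge\varrho_a'/2\quad(a\ge3).$$
In particular, the circle encloses no other singularity. Its radius can be fixed locally, so $\tilde F$ is holomorphic on $\Omega_{n-1}$. It is also $1$-periodic in each variable.

The same inequalities show that $\tilde F$ satisfies (6) with $n-1$ variables, with $h-l$ in place of $h$, with $p_1+p_2$ in place of $p_2$, and with the constant
$$\tilde A=2\pi\alpha\,(2/\alpha)^pe^{k/j}A.$$
The residue contributes $e^{-2\pi k\kappa_1l}\int\tilde F(z')e^{2\pi\mathrm ik\,\kappa'\cdot z'}dz'$, where $\kappa'=(\kappa_2+\kappa_1,\kappa_3,\dots,\kappa_n)$. For a pole at $-z_2+\mathrm il$, the first entry is $\kappa_2-\kappa_1$ instead. In either case $\kappa'$ has odd sum and $\|\kappa'\|_1\le j$. By induction, the contribution is at most $\tilde AB^{n-1}e^{-2\pi kh}$.

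Adding all contributions and using $1+2j^2\cdot2\pi\alpha<3$ proves the lemma. ∎

We now prove Lemma 5. The difference
$$\prod_a(1+\cos2\pi kz_a)-\prod_a(1-\cos2\pi kz_a)$$
is a combination of exponentials $e^{2\pi\mathrm ik\,\kappa\cdot z}$, where $\kappa\in\{0,\pm1\}^n$ has odd sum. The coefficients have total absolute value $2^n$.

Let $F=G\prod_aP(z_a)$. By (T3), $F$ is holomorphic on $\Omega_n$ and also wherever all $|\operatorname{Im}z_a|<1/2$. We may therefore move the integration from $[0,1]^n$ to the contour with $y_a=a\alpha$.

Again by (T3), a factor joining $z_a$ and $z_{a'}$ is at most $C/(\varrho_a\varrho_{a'})$. A factor joining $z_a$ to $0$ or $1/2$ is at most $C/\varrho_a^2$. Since $\varrho_a\le1$, these bounds and (T2) give (6) with $h=j$, $p_a=2M$ and $A=e^{Cj^3M}$.

Also $B^n\le e^{Cj^3M+k}$. By Lemma 6, the difference in Lemma 5 is at most
$$\exp\big(Cj^3M+k-2\pi kj\big).$$
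This is at most $e^{-4kj}$ when $k\ge C_*j^2M$ and $C_*$ is large. ∎
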